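\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\br}{\mathbf{r}}

\title{The Price of Depth and Branching in the Multi-layer Information Bottleneck Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the multi-layer information bottleneck (IB) can be from successive refinability. For every source, every choice of hidden variables and every depth, all layers can simultaneously operate within a factor $e=2.718\ldots$ of their individually smallest rates. The constant is optimal, and for two layers the optimal constant is $4/3$. Both follow from an exact description of the worst-case rate region, and both are also the optimal constants for classical successive refinement with an arbitrary distortion measure. We then treat every feedforward architecture, with branches, merges and skip connections. Its worst-case gap to the cut-set bound is a factor $\Theta(\sqrt N)$, regardless of depth, where $N$ counts the receivers that are not cut vertices for other receivers. If all receivers share one hidden variable, the gap is $O(\log N)$, and this order is attained.
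\end{abstract}

\section{Introduction}
Learning systems usually compress their input in stages. Each stage works on what the previous one has kept, and different stages may answer different questions about the data. A description that is economical for one question need not contain an economical description for the next. It is therefore natural to ask how much rate such a system must waste, and whether the waste accumulates with depth.

The information bottleneck (IB) of Tishby \emph{et al.}~\cite{TPB} makes the question precise by measuring a description through its rate and its mutual information with a hidden variable. Tishby and Zaslavsky~\cite{TZ} proposed to judge each layer of a deep neural network by its distance from the optimal IB trade-off. With this motivation, Yang, Piantanida and G\"und\"uz~\cite{YPG} introduced the multi-layer IB problem, in which every layer has its own hidden variable. They found its single-letter region, proved that certain binary and Gaussian models are successively refinable, and gave a model that is not. The size of the loss was left undetermined.

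Exact successive refinability has been studied for distortion measures by Koshelev~\cite{Kos}, Equitz and Cover~\cite{EC} and Rimoldi~\cite{Rim}, and for a common hidden variable by Tian and Chen~\cite{TC}. Charvin \emph{et al.}~\cite{CCP} prove it for several IB families and examine the loss in others numerically. The closest quantitative result is that of Lastras and Berger~\cite{LB}, sharpened in~\cite{FE}: a real source under squared error loses at most half a bit per sample. That bound is tied to squared error and grows with the dimension. A single IB representation shared by several Gaussian tasks is analyzed in~\cite{SW}. For networks, lossy reconstruction and unequal demands are studied in~\cite{SaW,CB,CFS}, and the cut-set bound is known not to be tight in general~\cite{GYJ}. The only bound on its gap that we know of for all sources and fidelity criteria is the number of receivers, obtained by serving them separately.

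In this work, we find the worst-case loss. For a chain of layers, we characterize the largest rate region that is guaranteed by the smallest rates of the individual layers. The resulting loss factor is $4/3$ for two layers and tends to $e$ with depth. Vectors of bits with erasure hidden variables are extremal, and jointly Gaussian vectors are extremal in the limit, although the scalar binary and Gaussian models of~\cite{YPG} lose nothing. For a general feedforward network we identify one graph parameter, the number $N$ of \emph{exits}, and show that the loss factor lies between $\sqrt{N/12}$ and $11\sqrt N$. This polynomial loss is caused by non-identical hidden variables, since a common hidden variable reduces it to $O(\log N)$.

Several tools are borrowed. Randomized doubling and its constant $e$ are known from online bidding and incremental medians~\cite{CKNY} and from multirate routing~\cite{CNS}; here they are matched by a converse against all block codes. We also use length functions as in flow--cut theory~\cite{LR}, a leaf-counting argument of the kind in~\cite{DT}, and the converse technique of multilevel coding~\cite{PET,YZ}.

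Section II defines the problem and states the result for chains. Section III treats general networks, and Section IV gives the extremal examples. Section V concludes. The proofs of the theorems are in the Appendices.

\section{Problem formulation}
A \emph{network} $G$ is a finite acyclic directed graph with an input node $s$, from which every node is reachable, and a nonempty set $\cK\not\ni s$ of \emph{receivers}. As in~\cite{YPG}, the source is read by a single first encoder, so exactly one arc leaves $s$. None of our upper bounds needs this assumption.

Let $(X^n,(Y_v^n)_{v\in\cK})$ be $n$ i.i.d.\ copies of an observable variable $X$ and arbitrarily correlated hidden variables $Y_v$, all on finite alphabets. Receiver $v$ has a relevance constraint $\mu_v\in[0,I(X;Y_v)]$. Logarithms are binary. For a nonnegative vector $R=(R_a)$ indexed by arcs, an $(n,R)$ \emph{code} sends on each arc $a=(u,w)$ a function of $Z_u$ taking at most $2^{nR_a}$ values. Here $Z_s=X^n$, and for $u\ne s$, $Z_u$ consists of the messages entering $u$.

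\begin{Definition}[Achievability]
A vector $R$ \emph{serves} $S\subseteq\cK$ if, for every $\epsilon>0$ and all large $n$, some $(n,R+\epsilon\mathbf 1)$ code satisfies
\begin{equation}
\tfrac1n I(Y_v^n;Z_v)\ge\mu_v-\epsilon,\qquad v\in S.
\end{equation}
The rate region $\cR$ is the set of vectors that serve $\cK$.
\end{Definition}

By \cite[Theorem 1]{YPG} with all rates equal, the least rate of a single message that meets all constraints in $S$ is
\begin{equation}
r(S)=\min_{p(u|x):\ I(Y_v;U)\ge\mu_v\ \forall v\in S} I(X;U).
\end{equation}
In particular, $r(\{v\})$ is the rate-relevance function $R_{X\to Y_v}(\mu_v)$. A \emph{cut for $S$} is a set of arcs that meets every path from $s$ to $S$. Let $\kappa_R(S)$ be the least total rate of such a cut.

\begin{Lemma}\label{lem:basic}
(a) If $R$ serves $S$, then $\kappa_R(S)\ge r(S)$.

(b) If $\kappa_R(\{v\})\ge r(S)$ for all $v\in S$, then $R$ serves $S$.

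(c) The vectors serving $S$ form a closed, convex, upward closed set. If $R$ serves $S$ and $R'$ serves $S'$, then $R+R'$ serves $S\cup S'$.
\end{Lemma}
\begin{proof}
For (a), the messages on a cut determine $Z_v$ for every $v\in S$, so together they form a single message meeting these constraints. For (b), send an optimal single message by the multicast theorem~\cite{ACLY}, which states that a message can be delivered to all of $S$ at any rate up to $\min_{v\in S}\kappa_R(\{v\})$. Part (c) follows from the definition, time sharing, and running two codes side by side.
\end{proof}

Thus $\cR$ lies in the \emph{cut-set region}
\[
\cC=\{R:\ \kappa_R(S)\ge r(S)\ \text{for all }S\subseteq\cK\}.
\]

\begin{Definition}[Price]
The price $\Gamma(G)$ is the least $c$ such that $c\,\cC\subseteq\cR$ for all sources, hidden variables and relevance constraints. The price $\Gamma^{=}(G)$ is defined in the same way with all $Y_v$ identical.
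\end{Definition}

The $L$-layer IB problem of~\cite{YPG} is the chain $s\to1\to\cdots\to L$ with $\cK=\{1,\dots,L\}$. Write $R_l$ for the rate entering layer $l$, and $\Gamma_L$ for the price. Let
\[
r_l=r(\{l,\dots,L\}),\qquad \br=(r_1,\dots,r_L).
\]
Then $r_1\ge\cdots\ge r_L$ and $\cC=\{R:R\ge\br\}$. The number $r_l$ is the smallest rate that layer $l$ can have when all other rates are unconstrained.

Successive refinability in the sense of~\cite{YPG} amounts to two conditions: $r_l=R_{X\to Y_l}(\mu_l)$ for all $l$, and $\br\in\cR$. The first concerns one message at a time. It is the one that fails in the counterexample of~\cite{YPG}, where $\br=(\mu_1+\mu_2,\mu_2)$ is achievable. The price measures the failure of the second condition, which is the loss due to layering itself.

Let $\cP(\br)$ be the set of all $R$ for which there are numbers $y_{ij}\ge0$, $1\le i\le j\le L$, such that for every $l$,
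\begin{equation}\label{eq:P}
\sum_{i\le l\le j}y_{ij}\ge1,\qquad
R_l\ge\sum_{j\ge l}\ \sum_{i\le j}r_i\,y_{ij}.
\end{equation}

\begin{Theorem}\label{th:chain}
Consider the $L$-layer IB problem.

(a) For every source, $\cP(\br)\subseteq\cR$ and $e\,\br\in\cR$.

(b) For any $r_1\ge\cdots\ge r_L>0$, there is a problem with these smallest rates for which $\cR=\cP(\br)$. Moreover, it has $R_{X\to Y_l}(\mu_l)=r_l$ for all $l$.

(c) We have $\Gamma_2=4/3$ and, for all integers $L,m\ge1$,
\begin{equation}\label{eq:e}
\Big(1+\frac1m\Big)^{m}\frac{L}{L+m}\le\Gamma_L\le e.
\end{equation}
Hence $\sup_L\Gamma_L=\lim_{L\to\infty}\Gamma_L=e$.
\end{Theorem}
\begin{proof}
Part (b) is Lemma~\ref{lem:erasure} below. The rest is proved in Appendices A and B.
\end{proof}

The loss may be taken in relevance instead. By time sharing with the empty code, the rates $\br$ themselves always support the relevances $\mu_l/e$. The sources of Lemma~\ref{lem:erasure} show, through \eqref{eq:alpha}, that $1/e$ cannot be increased.

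\section{Successive Refinability of General Networks}
The rate region of a general network is not known, since it includes multiple description and non-multicast network coding problems. Its price can nevertheless be read from the graph.

\begin{Definition}
A node $u$ \emph{dominates} a node $w$ if every path from $s$ to $w$ contains $u$. An \emph{exit} is a receiver that dominates no other receiver.
\end{Definition}

A chain of any length has one exit. The exits of a tree whose leaves are receivers are its leaves.

\begin{Theorem}\label{th:net}
Every network $G$ with $N$ exits satisfies
\begin{equation}
\sqrt{N/12}\le\Gamma(G)\le e\big(1+2\sqrt{2N-1}\big)<11\sqrt N.
\end{equation}
\end{Theorem}

\begin{Theorem}\label{th:common}
Every network $G$ with $N$ exits satisfies
\begin{equation}
\Gamma^{=}(G)\le 8\log N+30,
\end{equation}
and $\Gamma^{=}(G)\le e$ if $G$ is a tree. For every $J\ge0$ there is a network with $N=2^{J+1}-1$ exits and $\Gamma^{=}(G)\ge\frac12\log N$.
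\end{Theorem}
\begin{proof}
Both theorems are proved in Appendices C and D.
\end{proof}

The achievability proofs use only Lemma~\ref{lem:basic} and the monotonicity of $r$. Both remain true when every receiver has a feasible expected distortion constraint and $r(S)$ is the rate-distortion function under the constraints in $S$. The upper bounds of Theorems~\ref{th:chain} and~\ref{th:net} therefore hold for arbitrary distortion measures. Those of Theorem~\ref{th:common} also use $r(S)=\max_{v\in S}r(\{v\})$, and hold for any common distortion measure.

\section{Examples}
Our extremal sources have independent components $X=(X_j)_j$. For a function $Z$ of $X^n$ with finitely many values, define
\[
\phi_j(Z)=\tfrac1n I\big(X_j^n;Z\,\big|\,(X_i^n)_{i<j}\big).
\]
Then $\sum_j\phi_j(Z)=H(Z)/n$, and $\phi_j(Z')\le\phi_j(Z)$ whenever $Z'$ is a function of $Z$. The next lemma is the usual tensorization of strong data processing inequalities.

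\begin{Lemma}\label{lem:sdpi}
Let $Y=(V_j)_j$, where the $V_j$ are obtained from the $X_j$ through independent channels. Suppose that $I(V_j;W)\le q_jI(X_j;W)$ for every Markov chain $W-X_j-V_j$. Then
\begin{equation}
\tfrac1nI(Y^n;Z)\le\sum\nolimits_jq_j\phi_j(Z).
\end{equation}
\end{Lemma}
\begin{proof}
Order the pairs $b=(j,t)$ of component and time lexicographically. By independence and data processing,
\begin{align*}
I(Y^n;Z)&=\sum\nolimits_b I(V_b;Z,V_{<b})\le\sum\nolimits_b I(V_b;Z,X_{<b})\\
&\le\sum\nolimits_{b=(j,t)}q_jI(X_b;Z,X_{<b}).
\end{align*}
The last sum equals $n\sum_jq_j\phi_j(Z)$.
\end{proof}

In every converse we take codes with $\epsilon\to0$, and pass to a subsequence along which the finitely many normalized information quantities converge. They are bounded by the rates. We use the same symbols for their limits and omit $\epsilon$.

\subsection{Binary Components with Erasure Hidden Variables}
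We say that $V_j$ \emph{reveals $X_j$ with probability $q_j$} if it is the output of an erasure channel with erasure probability $1-q_j$. Then $I(V_j;W)=q_jI(X_j;W)$, so Lemma~\ref{lem:sdpi} applies.

Given $r_1\ge\cdots\ge r_L>0$, let each of $X_1,\dots,X_L$ consist of $\lceil r_1\rceil$ fair bits. Let $V_j$ reveal $X_j$ with probability $q_j=r_L/r_j$, and set
\[
Y_l=(V_1,\dots,V_l),\qquad\mu_l=r_L.
\]

\begin{Lemma}\label{lem:erasure}
This problem has $r(\{l\})=r(\{l,\dots,L\})=r_l$ for all $l$, and $\cR=\cP(\br)$.
\end{Lemma}
\begin{proof}
Sending uncoded bits of $X_l^n$ at rate $r_l$ gives relevance $q_lr_l=r_L$ for each of $Y_l,\dots,Y_L$. Since $q_j\le q_l$ for $j\le l$, Lemma~\ref{lem:sdpi} shows that no smaller rate suffices even for $Y_l$ alone.

By Theorem~\ref{th:chain}(a), it remains to show $\cR\subseteq\cP(\br)$. We claim that, for any source with independent components, codes of rates $R$ and $\alpha>0$,
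\begin{equation}\label{eq:alpha}
\sum_{j\le l}\frac{\phi_j(Z_l)}{r_j}\ge\alpha\ \ \forall l
\quad\Longrightarrow\quad R\in\alpha\cP(\br).
\end{equation}
Indeed, let $Z_{L+1}$ be constant, and for $i\le j$ put
\[
y_{ij}=\frac{\phi_i(Z_j)-\phi_i(Z_{j+1})}{\alpha r_i}\ge0.
\]
The first inequality in \eqref{eq:P} follows by telescoping. Also,
\[
\alpha\sum_{j\ge l}\sum_{i\le j}r_iy_{ij}
=\sum_i\phi_i(Z_{\max(i,l)})\le\sum_i\phi_i(Z_l)\le R_l.
\]
This proves \eqref{eq:alpha}. For $R\in\cR$, Lemma~\ref{lem:sdpi} gives its hypothesis with $\alpha=1$.
\end{proof}

For instance, $\br=(1,\frac12)$ gives a source of two fair bits, with region $R_1\ge1$, $R_2\ge\frac12$, $R_1+R_2\ge2$. It attains the factor $4/3$.

\subsection{Jointly Gaussian Source and Hidden Variables}
Let $X_j,N_j$, $j=1,\dots,L$, be independent standard Gaussian variables. Given $\br$ as above, set $q_j=r_L/(2r_j)$ and
\[
V_j=\sqrt{q_j}\,X_j+\sqrt{1-q_j}\,N_j.
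\]
Let $Y_l=(V_1,\dots,V_l)$ and $\mu_l=\delta$. The vector $\br'=(\delta/q_l)_l$ is a multiple of $\br$.

\begin{Lemma}
This problem has $\cR\subseteq\cP(\br')$, and its smallest rates are at most $(1+o(1))\br'$ as $\delta\to0$. Hence the constants $4/3$ and $e$ cannot be reduced for jointly Gaussian problems.
\end{Lemma}
\begin{proof}
As in \cite[Section IV-C]{YPG}, the conditional entropy power inequality gives
\[
I(V_j;W)\le-\tfrac12\log\big(1-q_j+q_j2^{-2I(X_j;W)}\big),
\]
with equality for Gaussian test channels. The right side is at most $q_jI(X_j;W)$, so Lemma~\ref{lem:sdpi} and \eqref{eq:alpha} give the inclusion. A Gaussian test channel on $X_l$ serves layers $l,\dots,L$ at rate $(1+o(1))\delta/q_l$. The last claim follows from Appendix B, which bounds every $c$ with $c\,\br\in\cP(\br)$, because $\cP(t\br)=t\cP(\br)$ for $t>0$.
\end{proof}

\subsection{A Single Distortion Measure}
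We now consider the setting of Equitz and Cover~\cite{EC}, with one distortion measure and targets $D_1\le\cdots\le D_L$. The smallest rates are the values $R(D_l)$ of the rate-distortion function.

\begin{Lemma}
For every finite source and distortion measure, the rates $(eR(D_l))_{l}$ are achievable. For $L=2$, so are the rates $(\frac43R(D_l))_l$. Neither constant can be reduced.
\end{Lemma}
\begin{proof}
Achievability was noted at the end of Section III. For the converse, let $\br$ be a large multiple of the rational vector in Appendix B, with integer entries. Let $X_j$ consist of $r_j$ fair bits, and fix a small $\eta>0$. A reproduction is a pair $(j,\hat x)$. Its distortion is $\eta^{L-j}$ if $\hat x=X_j$, and $1/\eta$ otherwise. Put $D_l=\eta^{L-l}$. Sending $X_l$ shows that $R(D_l)\le r_l$.

Let $p_{tj}$ be the probability that layer $l$ outputs the correct pair with index $j$ at time $t$. Every output other than a correct pair with $j\le l$ costs at least $D_l/\eta$. Hence $\frac1n\sum_t\sum_{j\le l}p_{tj}\ge1-\eta$. Fano's inequality, applied to each value of $Z_l$ that produces index $j$ at time $t$, gives
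\[
I(X_{j,t};Z_l)\ge r_jp_{tj}-\Pr\{\text{index $j$ is output at time $t$}\}.
\]
By independence, $n\phi_j(Z_l)\ge\sum_tI(X_{j,t};Z_l)$. So \eqref{eq:alpha} applies with $\alpha=1-\eta-1/r_L$, which can be made arbitrarily close to one. Appendix B completes the proof.
\end{proof}

\subsection{Branches and Skip Connections}
A multi-task tree with $N$ heads has price $\Theta(\sqrt N)$, however many supervised layers lie on its trunk and branches. If they all predict the same hidden variable, its price is at most $e$.

Now add the skip connections $l\to l+2$ to a chain of $L\ge2$ layers. Every layer except the first becomes an exit, so the price is $\Theta(\sqrt L)$. Thus the rates across cuts determine what a plain chain can do up to a constant, but can overestimate what a residual architecture can do by a polynomial factor.

\section{Conclusion}
The worst-case cost of layering in the multi-layer IB problem is a factor of exactly $e$. For an arbitrary feedforward network it is of the order of the square root of the number of exits, and it is at most logarithmic for a common hidden variable. We have not determined the best constants in Theorems~\ref{th:net} and~\ref{th:common}. In particular, for a chain with one common hidden variable, $e$ is proved here only as an upper bound.

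\begin{thebibliography}{99}
\bibitem{TPB} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999.
\bibitem{TZ} N. Tishby and N. Zaslavsky, ``Deep learning and the information bottleneck principle,'' in \emph{Proc. IEEE ITW}, 2015.
\bibitem{YPG} Q. Yang, P. Piantanida, and D. G\"und\"uz, ``The multi-layer information bottleneck problem,'' arXiv:1711.05102, 2017.
\bibitem{Kos} V. N. Koshelev, ``Hierarchical coding of discrete sources,'' \emph{Probl. Peredachi Inf.}, vol. 16, 1980.
\bibitem{EC} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{Rim} B. Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{TC} C. Tian and J. Chen, ``Successive refinement for hypothesis testing and lossless one-helper problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
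\bibitem{CCP} H. Charvin, N. Catenacci Volpi, and D. Polani, ``Exact and soft successive refinement of the information bottleneck,'' \emph{Entropy}, vol. 25, art. 1355, 2023.
\bibitem{LB} L. Lastras and T. Berger, ``All sources are nearly successively refinable,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{FE} H. Feng and M. Effros, ``Improved bounds for the rate loss of multiresolution source codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{SW} N. Stiles and G. W. Wornell, ``Optimal multitask representations under a rate constraint: An information bottleneck analysis,'' arXiv:2610.30493, 2026.
\bibitem{SaW} N. Sarshar and X. Wu, ``Joint network-source coding: An achievable region with diversity routing,'' arXiv:cs/0511048, 2005.
\bibitem{CB} Y. Cassuto and J. Bruck, ``Network coding for non-uniform demands,'' in \emph{Proc. IEEE ISIT}, 2005.
\bibitem{CFS} C. Chekuri, C. Fragouli, and E. Soljanin, ``On achievable information rates in single-source non-uniform demand networks,'' in \emph{Proc. IEEE ISIT}, 2006.
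\bibitem{GYJ} A. A. Gohari, S. Yang, and S. Jaggi, ``Beyond the cut-set bound: Uncertainty computations in network coding with correlated sources,'' arXiv:1103.3596, 2011.
\bibitem{CKNY} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, ``Incremental medians via online bidding,'' \emph{Algorithmica}, vol. 50, 2008.
\bibitem{CNS} M. Charikar, J. Naor, and B. Schieber, ``Resource optimization in QoS multicast routing of real-time multimedia,'' \emph{IEEE/ACM Trans. Netw.}, vol. 12, 2004.
\bibitem{LR} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, 1999.
\bibitem{DT} J. Daligault and S. Thomass\'e, ``On finding directed trees with many leaves,'' in \emph{Proc. IWPEC}, 2009.
\bibitem{PET} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
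\bibitem{YZ} R. W. Yeung and Z. Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\appendices

\section{Achievability of Theorem 1}
\textbf{The region $\cP(\br)$.} By Lemma~\ref{lem:basic}(b), the vector equal to $r_i$ on the first $j$ arcs and zero elsewhere serves the interval $\{i,\dots,j\}$. If $y\ge0$ is integral and satisfies the first inequalities in \eqref{eq:P}, the intervals in its support cover all layers. Lemma~\ref{lem:basic}(c) then shows that every $R$ satisfying the second inequalities is in $\cR$.

Interval matrices are totally unimodular~\cite[Ch.~19]{Sch}. Hence the polyhedron defined by $y\ge0$ and the first inequalities has integral vertices. Each of its points is coordinatewise at least a convex combination of vertices. Convexity gives $\cP(\br)\subseteq\cR$.

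\textbf{The factor $e$.} Let $\xi$ be uniform on $[0,1)$, and put $\tau_k=e^{k+\xi}$, $k\in\mathbb Z$. For measurable $h\ge0$, a change of variable gives
\begin{equation}\label{eq:grid}
\mathbb E\sum_k\tau_kh(\tau_k)=\int_0^\infty h(t)\,dt.
\end{equation}
Layers with $r_l=0$ need no rate. Divide the others into the groups $S_k=\{l:\tau_{k-1}<r_l\le\tau_k\}$. Since $r(S_k)\le\tau_k$, a nonempty group is served by rate $\tau_k$ on all arcs up to its last member. It uses arc $l$ only if $\tau_{k-1}<r_l$. By \eqref{eq:grid}, the expected total rate on arc $l$ is at most
\begin{equation}\label{eq:load}
\mathbb E\sum_k\tau_k\mathbf 1\{\tau_k<er_l\}=er_l.
\end{equation}
Each $\xi$ gives a point of the closed convex set $\cR$, so $e\,\br\in\cR$.

\textbf{Two layers.} The vectors $(r_1,r_1)$ and $(r_1+r_2,r_2)$ lie in $\cP(\br)$. There is no loss if $r_2=0$. Otherwise, let $z=r_2/r_1$, and mix the two vectors with weight $z^2/(1-z+z^2)$ on the first. The mixture equals $\br/(1-z+z^2)\le\frac43\br$.

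\section{Converse of Theorem 1}
Let $b=1+1/m$ and $r_l=b^{-l}$, and suppose that $c\,\br\in\cP(\br)$. Put $d_0=0$ and $d_l=b^l$ for $l\ge1$. Multiply the second inequality in \eqref{eq:P} by $d_l-d_{l-1}$ and sum over $l$. Since
\[
\sum_l r_l(d_l-d_{l-1})=1+\frac{L-1}{m+1}=\frac{L+m}{m+1},
\]
we obtain
\begin{subequations}
\begin{align}
c\,\frac{L+m}{m+1}&\ge\sum_{i\le j}b^{\,j-i}y_{ij}\\
&\ge\frac{b^m}{m+1}\sum_{i\le j}(j-i+1)y_{ij}\label{eq:c1}\\
&\ge\frac{b^mL}{m+1}.\label{eq:c2}
\end{align}
\end{subequations}
Here \eqref{eq:c1} holds because the sequence $b^{h-1}/h$, $h\ge1$, has successive ratios $bh/(h+1)$, and so attains its minimum at $h=m+1$. Inequality \eqref{eq:c2} is the sum over $l$ of the first inequalities in \eqref{eq:P}.

Thus $c\ge b^mL/(L+m)$. With Lemma~\ref{lem:erasure}, this proves the lower bound in \eqref{eq:e}. It equals $4/3$ for $L=2$ and $m=1$, and it tends to $e$ for $m=\lceil\sqrt L\rceil$.

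\section{Achievability of Theorems 2 and 3}
\textbf{Lengths.} Fix $R\in\cC$. We may assume $R\ne0$, since otherwise $r\equiv0$. If $cR\notin\cR$, then by Lemma~\ref{lem:basic}(c) and separation there is a vector $\ell\ge0$ with
\[
\inf_{Q\in\cR}\ell\cdot Q>c\,\ell\cdot R.
\]
The inequality survives a small increase of every coordinate of $\ell$. It therefore suffices to fix $\ell>0$ with $\ell\cdot R=1$, and to find $Q\in\cR$ whose \emph{cost} $\ell\cdot Q$ is at most $c$.

Regard $\ell_a$ as the length of arc $a$, and let $d_w$ be the distance from $s$ to $w$. For $t>0$, put
\[
\rho(t)=r(\{v\in\cK:d_v\ge t\}).
\]
The arcs $(u,w)$ with $d_u<t\le d_w$ form a cut for this set of receivers, so their total rate is at least $\rho(t)$. An arc $a$ belongs to this cut for an interval of $t$ of length at most $\ell_a$. Hence
\begin{equation}\label{eq:vol}
\int_0^\infty\rho(t)\,dt\le1.
\end{equation}

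\textbf{Segments.} The dominators of any node are totally ordered by domination. So domination arranges $\cK$ into a forest, whose leaves are the $N$ exits. Let $\cD_v$ be the set of receivers dominated by $v$, including $v$, and put $r_v=r(\cD_v)$. This quantity does not increase from parent to child. Every cut for $\{v\}$ is a cut for $\cD_v$, so
\begin{equation}\label{eq:mincut}
\kappa_R(\{v\})\ge r_v.
\end{equation}

A \emph{segment} is a maximal sequence of receivers in which each is the only child of the one before. The segments partition $\cK$. Each ends at an exit or at a receiver with at least two children. There are therefore at most $M=2N-1$ segments.

Writing $\pi(v)$ for the parent of $v$, we claim that
\begin{equation}\label{eq:seg}
\sum_{v:\ v\text{ is an only child}}r_v\,(d_v-d_{\pi(v)})\le1.
\end{equation}
Let $A_v$ be the set of arcs lying on paths from $\pi(v)$ to $v$. Any set of arcs meeting all these paths is a cut for $\cD_v$. By the max-flow min-cut theorem, the capacities $R$ admit a flow of value $r_v$ along these paths. Each has length at least $d_v-d_{\pi(v)}$, so
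\[
\sum_{a\in A_v}\ell_aR_a\ge r_v(d_v-d_{\pi(v)}).
\]

It remains to show that the sets $A_v$ of distinct only children are disjoint. Suppose that $(w,w')\in A_v\cap A_{v'}$ with $v\ne v'$, so that $\pi(v)\ne\pi(v')$. Every path from $s$ to $w$ extends to a path to $v$, which contains $\pi(v)$. As $w$ is reachable from $\pi(v)$, acyclicity places $\pi(v)$ on the part up to $w$. Thus $\pi(v)$ dominates $w$, and so does $\pi(v')$. We may then assume that $\pi(v)$ dominates $\pi(v')$. Since $v$ is the only child of $\pi(v)$, it also dominates $\pi(v')$. This gives a closed walk through $v,\pi(v'),w,w',v$, which is impossible. So \eqref{eq:seg} holds.

\textbf{Light receivers.} Fix $\theta>0$. Call $v$ \emph{light} if $r_vd_v\le\theta$, and \emph{heavy} otherwise. In a segment containing a light receiver, let $v_1,\dots,v_m$ be the part that begins with the first light one.

A shortest path from $v_0=s$ to $v_m$ visits $v_1,\dots,v_m$ in order, and $r(\{v_i,\dots,v_m\})\le r_{v_i}$. By Theorem~\ref{th:chain}(a), these receivers are served by rate $er_{v_i}$ on the part of the path from $v_{i-1}$ to $v_i$, for $i=1,\dots,m$. The cost is
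\[
e\,r_{v_1}d_{v_1}+e\sum_{i\ge2}r_{v_i}(d_{v_i}-d_{v_{i-1}}).
\]
Summing over segments and using \eqref{eq:seg}, all light receivers are served at a cost of at most
\begin{equation}\label{eq:light}
e(M\theta+1).
\end{equation}

\textbf{Heavy receivers in Theorem 2.} With $\tau_k$ as in Appendix A, let $S_k$ be the set of heavy receivers with $\tau_k\le d_v<\tau_{k+1}$. Then $r(S_k)\le\rho(\tau_k)$. By \eqref{eq:mincut}, every $v\in S_k$ has
\[
\kappa_R(\{v\})\ge r_v>\theta/\tau_{k+1}.
\]
By Lemma~\ref{lem:basic}(b), the vector $\big(\tau_{k+1}\rho(\tau_k)/\theta\big)R$ serves $S_k$. By \eqref{eq:grid} and \eqref{eq:vol}, the expected total cost is at most
\[
\frac e\theta\,\mathbb E\sum_k\tau_k\rho(\tau_k)\le\frac e\theta.
\]
Choose a value of $\xi$ that does at least this well, add \eqref{eq:light}, and take $\theta=M^{-1/2}$. The total is $e(1+2\sqrt M)$, as required.

\textbf{Heavy receivers in Theorem 3.} For a common hidden variable, $r(S)=\max_{v\in S}r(\{v\})$. Take $\theta=1/M$, so that \eqref{eq:light} equals $2e$. For $j\in\mathbb Z$, let $H_j$ be the set of heavy receivers with $2^{j-1}<r_v\le2^j$. Then $r(H_j)\le2^j$.

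If $v\in H_j$, all of $\cD_v$ lies at distance at least $d_v>2^{-j}/M$. Hence $\rho(t)>2^{j-1}$ on $(2^{-j-1}/M,2^{-j}/M]$. These intervals are disjoint, and each contributes at least $1/(4M)$ to \eqref{eq:vol}. So at most $4M$ of the sets $H_j$ are nonempty.

Let $B_j$ consist of the members of $H_j$ that dominate no other member. It is an antichain in the forest, so $|B_j|\le N$. For $v\in B_j$, use \eqref{eq:mincut} to choose a flow of value $r_v$ from $s$ to $v$ within the capacities $R$, and decompose it into paths. Its cost is at most one, so paths longer than $2^{2-j}$ carry at most $2^{j-2}$. The remaining paths carry at least $2^{j-2}$. Rescale them to a flow of value $2^j$, which fits within $4R$.

Put $\lambda_j=2^{-j}/M^2$. On each of these paths, find the last node at distance at most $\lambda_j$ from $s$, and replace the part up to that node by a shortest path. The new initial parts cost at most $2^j\lambda_j=M^{-2}$ for each $v$. Every retained arc lies in
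\[
F_j=\{(u,w):\ \lambda_j<d_w\le2^{2-j}\}.
\]
For nonempty $H_j$, let $Q^j$ be the restriction of $4R$ to $F_j$, plus the flows on the new initial parts for all $v\in B_j$. Then $\kappa_{Q^j}(\{v\})\ge2^j$ for $v\in B_j$. The same holds for every member of $H_j$, because each dominates a member of $B_j$. By Lemma~\ref{lem:basic}(b), $Q^j$ serves $H_j$.

An arc lies in at most $2\log M+3$ of the sets $F_j$. The total cost, including the light receivers, is thus at most
\[
2e+4(2\log M+3)+\frac{4MN}{M^2}\le8\log N+30.
\]

\textbf{Trees in Theorem 3.} Let $S_k=\{v:\tau_{k-1}<r(\{v\})\le\tau_k\}$. This group is served by rate $\tau_k$ on the union of the paths to its members. It uses an arc $a$ only if $\tau_{k-1}<R_a$, because $R\in\cC$. The calculation \eqref{eq:load} gives $eR\in\cR$.

\section{Converse of Theorems 2 and 3}
\textbf{A tree with many leaves.} Let $E$ be the set of exits of $G$. For $v\in E$, let $P_v$ be the set of nodes $u\ne v$ in $E\cup\{s\}$ from which $v$ can be reached by a path with no interior node in $E$. This set is nonempty. If $s\notin P_v$, then $|P_v|\ge2$, since a sole member would be an exit dominating $v$.

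For each $v$ with $s\notin P_v$, join two members of $P_v$ by an undirected edge. The resulting graph on $E$ has at most $N$ edges. By Tur\'an's theorem, it has an independent set $B$ of size $K\ge N/3$. Every $P_v$ then has a member outside $B$. By induction in topological order, every exit is reachable from $s$ by a path with no interior node in $B$. Hence $G$ contains a tree directed away from $s$ whose set of leaves is $B$.

\textbf{The lower bound in Theorem 2.} Put $q=K^{-1/2}$. Define $R$ to be $q$ on the tree arcs entering $B$, one on the other tree arcs, and zero elsewhere. Let $X_0$ and $X_v$, $v\in B$, be independent fair bits, and let $V_0$ reveal $X_0$ with probability $q$. For $v\in B$, set
\[
Y_v=(V_0,X_v),\qquad\mu_v=q.
\]
All other receivers have $\mu_v=0$.

A single message can carry either all of $X_0$, or each required $X_v$ at rate $q$. So $r(S)\le\min\{1,q|S\cap B|\}$. A cut for $S$ contains either an arc of rate one or all the tree arcs entering $S\cap B$. Therefore $R\in\cC$.

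Suppose that $cR\in\cR$, and let $W$ be the message on the arc leaving $s$. Every $Z_v$ is a function of $W$. For $v\in B$, Lemma~\ref{lem:sdpi} and $\phi_0(Z_v)\le H(Z_v)/n\le cq$ give
\[
q\le\phi_v(Z_v)+q\,\phi_0(Z_v)\le\phi_v(W)+cq^2.
\]
Summing over $B$ yields $\sqrt K\le H(W)/n+c\le2c$. Hence $c\ge\sqrt{N/12}$.

\textbf{The lower bound in Theorem 3.} Let $m=2^J$. The arc leaving $s$ has rate $m$, and its head feeds $m$ relays through arcs of rate one. For each $j=0,\dots,J$, split the relays into consecutive blocks of size $2^j$. Each block feeds its own receiver, said to have level $j$, through one arc of rate one from each of its relays. There are $N=2m-1$ receivers, and all are exits. Call this rate vector $R$.

Let $X_j$ consist of $h_j$ fair bits, where $h_0=1$ and $h_j=2^{j-1}$ for $1\le j\le J$. Fix $\eta\in(0,1)$. The common hidden variable reveals each $X_j$ independently with probability $\eta^j$. A receiver of level $j$ requires relevance $\sum_{i\le j}\eta^ih_i$. Sending $X_0,\dots,X_j$ meets this constraint at rate $2^j$, which is the minimum cut of that receiver. Hence $R\in\cC$.

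Suppose that $cR\in\cR$. For a block $T$ of size $2^j$, let $W_T$ be the messages entering its relays. They determine the observation of its receiver, so Lemma~\ref{lem:sdpi} gives
\[
\sum_{i\le j}\eta^ih_i\le\sum_i\eta^i\phi_i(W_T).
\]
Since $\phi_i\le h_i$ and $\sum_ih_i=m$, it follows that $\phi_j(W_T)\ge h_j-\eta m$. Define
\[
g_j=\frac1n\sum_{|T|=2^j}H(W_T|X_0^n,\dots,X_j^n).
\]
Then $g_0\le cm-m+\eta m^2$. For $j\ge1$, splitting each block into its two halves and using subadditivity of entropy gives
\[
g_j\le g_{j-1}-\sum_{|T|=2^j}\phi_j(W_T)\le g_{j-1}-\frac m2+\eta m^2.
\]
As $g_J\ge0$, we obtain $c\ge1+J/2-(J+1)\eta m$. Letting $\eta\to0$ shows that $\Gamma^{=}(G)\ge1+J/2\ge\frac12\log N$.

\end{document}
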